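# Overfitting of multi-view graph embedding on random regular graphs: view offsets and a percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Multi-view Graph Embedding (PMvGE) models link weights as Poisson variables with mean $\alpha^{(d_i,d_j)}\exp\langle y_i,y_j\rangle$, where $y_i\in\mathbb R^K$ and $d_i$ is the view of node $i$. We ask how much log-likelihood it can gain on a graph that contains nothing to learn. The encoders are unrestricted, all pairs of distinct nodes are observed, and the graph is random $\Delta$-regular on $n$ nodes, with $\Delta\ge3$ fixed. With a common offset $\alpha$ and $K=o(\log n)$, the gain per link lies asymptotically between $K-1$ and $K$ times $\log\frac{\Delta}{\Delta-2}$. The upper value is exact when node biases are allowed. If the nodes are instead assigned at random to $D\ge2$ views with free offsets, the gain has order $\log n$ for large fixed $K$. As $K$ grows, its coefficient tends to an explicit percolation probability, which equals one exactly when $D\ge\Delta-1$.

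## 1. Introduction to overfitting in multi-view graph embedding

In **PMvGE** (Okuno, Hada and Shimodaira, 2018), a neural network for each view maps data vectors to **feature vectors** in a shared space $\mathbb R^K$. Inner products of these vectors determine the link intensities. Each pair of views also has an **offset** $\alpha^{(d,e)}$, which sets its overall link density.

The offsets are only $D(D+1)/2$ numbers, next to $nK$ feature coordinates, so they look harmless. We test this on data with no signal: a random regular graph whose view labels are independent of its links. The **likelihood gain** over the constant model then measures overfitting alone. We obtain three results.

- **(i) A spectral bound.** For weighted graphs with comparable degrees and a spectral gap, the gain with a common offset is bounded by the top $K$ nontrivial eigenvalues, up to an explicit error (Theorem 1).
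- **(ii) An exact value.** On random $\Delta$-regular graphs, with node biases and $K=o(\log n)$, each dimension gains $\log\frac{\Delta}{\Delta-2}$ per link. Asymptotically, no $\Delta$-regular graph gives less (Theorem 2).
- **(iii) A percolation threshold.** With $D\ge2$ random views and free offsets, a large fixed dimension suffices to memorize a positive fraction of the links. We determine its limit as $K\to\infty$ (Theorem 3).

For example, a random cubic graph with one view allows a gain of at most $K\log3+o(1)$ per link, for fixed $K$. Split its nodes into two views by coin tosses. Then a fixed dimension achieves 99% of the gain $\log(n/3)$ of a perfect fit, for all large $n$ with high probability.

## 2. Probabilistic model and likelihood gain

The weights satisfy $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. The log-likelihood of PMvGE is

$$\ell=\sum_{i<j}(w_{ij}\log\mu_{ij}-\mu_{ij}),\qquad \mu_{ij}=\alpha^{(d_i,d_j)}\exp\langle y_i,y_j\rangle .$$

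We maximize over all $y_1,\dots,y_n\in\mathbb R^K$. Upper bounds therefore apply to every encoder. Lower bounds apply to wide ReLU networks whenever the data vectors within each view are distinct, since such networks interpolate arbitrary values.

Put $m=\sum_{i<j}w_{ij}$, $P_{ij}=w_{ij}/2m$ and $\pi_i=\sum_jP_{ij}$, assumed positive. Write $\mu_{ij}=2m\pi_i\pi_je^{s_{ij}}$, so that $s=0$ is the model based on degrees alone. Take the reference value $\ell_0=\sum_{i<j}w_{ij}\log(2m\pi_i\pi_j)-m$. Maximizing $(\ell-\ell_0)/m$ over a common factor in $\mu$ gives the **gain per link**

$$\Gamma(s)=\mathbb E_P\,s-\log Z(s),\qquad Z(s)=\sum_{i\ne j}\pi_i\pi_je^{s_{ij}}. \tag{1}$$

On a simple $\Delta$-regular graph, Jensen's inequality gives $\Gamma\le\log(n/\Delta)$, the gain of a perfect fit. We study three suprema of $\Gamma$:

- $G_K$, for PMvGE with a common offset $\alpha^{(d,e)}\equiv\alpha$;
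- $G_K^+$, for the **shifted** model $s_{ij}=\langle y_i,y_j\rangle+v_i+v_j$ with free node biases (Okuno, Kim and Shimodaira, 2019);
- $G_{K,D}$, for PMvGE with $D$ views and free symmetric offsets.

The following observation extends a one-view construction of Okuno, Kim and Shimodaira.

**Lemma 1.** For any $y_i\in\mathbb R^K$ and $v_i\in\mathbb R^D$, the array $\langle y_i,y_j\rangle+v_i^{(d_j)}+v_j^{(d_i)}$ is a limit of arrays $\log\mu_{ij}$ of PMvGE in dimension $K+D$.

*Proof.* Append $A\mathbf e_{d_i}+v_i/A$ to $y_i$, where $\mathbf e_d$ is the $d$-th unit vector. Put $\log\alpha^{(d,e)}=-A^2\,1\{d=e\}$ and let $A\to\infty$. ∎

In particular, $G_K\le G_K^+\le G_{K+1}$.

## 3. Comparison

| Work | Setting | Result |
|---|---|---|
| Okuno et al. (2018) | Linear encoders, unit offsets | A quadratic approximation of $\ell$ is spectral |
| Chanpuriya et al. (2020) | Bounded degree, two unconstrained factors | Exact fit in dimension $O(\Delta)$ |
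| Altschuler and Tikhomirov (2025) | Random regular graphs | Exact geometric representation needs dimension $\Omega(\log n)$ |
| Baptista et al. (2025) | Gaussian data, linear encoders | Explicit optimizers of contrastive losses |
| Betser et al. (2026) | Population loss, normalized features | Alignment is bounded by maximal correlation |
| Zou et al. (2026) | Couplings of a law with itself | Gaussian laws are extremal under an information constraint |
| **This paper** | Finite graphs, unrestricted features | Asymptotic maximum of $\ell$, with and without free offsets |

The closest tool is the inequality of Zou et al. Our Lemma 2 is a dual form of that extremality, and we claim no novelty for it. It controls sums that include the self-pairs $i=j$. The likelihood omits these terms, and they can be arbitrarily larger than all the others together. The main work in Theorem 1 is to overcome this. We know of no earlier result on the effect of the offsets described in Theorem 3.

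Our proofs also use four classical ideas:

- packing arguments for balls, as in the separator theorem of Miller et al. (1997);
- Gaussian waves on the regular tree (Csóka et al., 2015);
- polynomials with prescribed zeros (Alon, Frankl and Rödl, 1985; Chanpuriya et al., 2020);
- sprinkling on expanders (Alon, Benjamini and Stacey, 2004).

## 4. Fitting power of PMvGE with a common offset

Let $1,\rho_1,\dots,\rho_{n-1}$ be the eigenvalues of the matrix $(P_{ij}/\pi_i)$ in decreasing order, and put $\rho_k=0$ for $k\ge n$. These are the eigenvalues of spectral graph embedding. Define

$$J(r)=-\tfrac12\log\big(1-\max(r,0)^2\big).$$

**Theorem 1.** Let $b\ge1$ and $0<\gamma\le1$. Suppose that $1/(bn)\le\pi_i\le b/n$ for all $i$ and that $\rho_1\le1-\gamma$. Then for every $K\ge1$,

$$G_K\le G_K^+\le\sum_{k=1}^KJ(\rho_k)+C\,n^{-1/(4K)}\log n,$$

where $C$ depends only on $b$ and $\gamma$.

The known relation between PMvGE and spectral methods is an expansion around zero features. Theorem 1 holds for features of any size. It is also sharp.

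**Theorem 2.** Fix $\Delta\ge3$, put $\kappa=\log\frac{\Delta}{\Delta-2}$, and let $1\le K=o(\log n)$.

(a) Every sequence of simple $\Delta$-regular graphs satisfies $G_K^+\ge(1-o(1))K\kappa$.

(b) If also $\rho_1\le2\sqrt{\Delta-1}/\Delta+o(1)$, then

$$G_K^+=(1+o(1))K\kappa,\qquad (1-o(1))(K-1)\kappa\le G_K\le(1+o(1))K\kappa .$$

Part (b) covers Ramanujan graphs. By Friedman (2008), it also covers uniformly random $\Delta$-regular graphs, with the limits taken in probability. The proof shows that local averages of Gaussian noise come arbitrarily close to the global maximum of the shifted likelihood.

## 5. PMvGE with free offsets memorizes links up to a percolation limit

A **cluster** is a connected component of the graph formed by the within-view links. Label the infinite $\Delta$-regular tree with independent uniform views. Let $F$ be the probability that a given link has an endpoint in a finite cluster.

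To compute $F$, put $p=1/D$ and let $x$ be the smallest root in $[0,1]$ of

$$x=(1-p+px)^{\Delta-1}.$$

This is the probability that the cluster of an endpoint is finite on its own side of the link. Separating the cases of equal and unequal views at the two endpoints gives

$$F=px^2+(1-p)(2x-x^2). \tag{2}$$

For $D\ge2$ we have $F>0$, and $F=1$ if and only if $D\ge\Delta-1$.

**Theorem 3.** Fix $\Delta\ge3$, $D\ge2$ and $\gamma>0$. Consider simple $\Delta$-regular graphs with $\rho_1\le1-\gamma$ and with $o(n)$ cycles of each fixed length. Assign independent uniform views to the nodes. For every $\eta>0$, each of the following holds with probability tending to one.

(a) $G_{K,D}\ge(F-\eta)\log n$, provided that $K\ge K_0(\Delta,D,\eta)$.

(b) $G_{K,D}\le(F+\eta)\log n$, for every fixed $K$.

Random $\Delta$-regular graphs meet both graph conditions with high probability (Bollobás, 1980; Friedman, 2008).

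The mechanism is as follows. Free offsets give each node a separate bias for each view, by Lemma 1. A small cluster can then move far away at no cost to its within-view links, and its large coordinates encode its cross-view neighbours. The giant cluster of a view cannot be spread out in this way.

## 6. Numerical values

The table evaluates the constants in Theorems 2 and 3. It involves no simulation.

| $\Delta$ | $\kappa$ | $F$ for $D=2$ | $F$ for $D=3$ | $F$ for $D=4$ |
|---|---|---|---|---|
| 3 | 1.099 | 1 | 1 | 1 |
| 4 | 0.693 | 0.236 | 1 | 1 |
| 5 | 0.511 | 0.087 | 0.513 | 1 |
| 6 | 0.405 | 0.038 | 0.282 | 0.676 |

## 7. Conclusion

On random regular graphs and in large fixed dimension, meaningless view labels with free offsets raise the total overfitted log-likelihood from order $n$ to order $n\log n$.

These results concern suprema, and the construction for Theorem 3(a) uses diverging feature norms. We make no claim about regularized training or about the path of SGD. Three quantities remain undetermined: the gain when $K\asymp\log n$, the position of $G_K$ within its interval for fixed $K$, and the coefficient in Theorem 3 at a given finite $K$.

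## Supplement A. Two lemmas

Write $\bar Z(s)=\sum_{i,j}\pi_i\pi_je^{s_{ij}}$ for the sum that includes the self-pairs.

**Lemma 2.** Let $s_{ij}=\langle y_i,y_j\rangle+v_i+v_j$, where $y$ has mean zero and covariance $\Sigma$ under $\pi$. For every symmetric matrix $B$ with $\|B\|<1$,

$$\log\bar Z(s)\ge2\mathbb E_\pi v+\operatorname{tr}(\Sigma B)+\tfrac12\log\det(I-B^2).$$

*Proof.* Draw $N\ge2K+1$ nodes independently from $\pi$. Let $Y\in\mathbb R^{K\times N}$ contain their features and let $V$ be the sum of their biases. With an independent copy $(Y',V')$,

$$\bar Z^N=\mathbb E\big[e^{V+V'}k(Y,Y')\big],\qquad k(Y,Y')=e^{\operatorname{tr}YY'^\top}.$$

The kernel $k$ is positive definite, and $k(YO,Y'O)=k(Y,Y')$ for orthogonal $O$. Cauchy–Schwarz therefore gives $\mathbb E[e^{V+V'}k(YO,Y')]\le\bar Z^N$. Average over Haar-distributed $O$ and apply Jensen's inequality:

$$\log\bar Z\ge2\mathbb E_\pi v+\mathbb E\,\Lambda_N,\qquad \Lambda_N=\tfrac1N\log\mathbb E_O\,e^{\operatorname{tr}YOY'^\top}.$$

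Here $\Lambda_N\ge0$, because $\mathbb E_OO=0$.

Write $Y=\sqrt N S^{1/2}U$, where $S=YY^\top/N$ and $U$ has orthonormal rows, and do the same for $Y'$. The exponent becomes $N\operatorname{tr}(S^{1/2}HS'^{1/2})$. The matrix $H=UOU'^\top$ has the law of a $K\times K$ corner of $O$. Its density on $\{\|H\|<1\}$ is proportional to $\det(I-H^\top H)^{(N-2K-1)/2}$ (Eaton, 1989, Chapter 7). This function is at most one, so its normalizing factor is bounded below uniformly in $N$.

Restrict $H$ to a small neighbourhood of $B$ and use $S,S'\to\Sigma$ in probability. For each $\eta>0$, with probability tending to one,

$$\Lambda_N\ge\operatorname{tr}(\Sigma B)+\tfrac12\log\det(I-B^2)-\eta.$$

Since $\Lambda_N\ge0$, the lemma follows. ∎

If $\rho_1<1$, it follows that every shifted array satisfies

$$\mathbb E_Ps-\log\bar Z(s)\le\sum_{k\le K}J(\rho_k). \tag{3}$$

To see this, center $y$ by changing the biases, and discard directions of zero variance. Put $Q=\Sigma^{-1/2}\mathbb E_P[y_iy_j^\top]\Sigma^{-1/2}$. By Courant–Fischer, its $k$-th largest eigenvalue is at most $\rho_k$. Take $B$ to be the positive part of $Q$, and use $\mathbb E_Ps=2\mathbb E_\pi v+\operatorname{tr}(\Sigma Q)\le2\mathbb E_\pi v+\operatorname{tr}(\Sigma B)$.

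A shifted array can also be written as

$$s_{ij}=u_i+u_j-\tfrac12|y_i-y_j|^2. \tag{4}$$

Let $B(z,R)$ denote a closed ball. Call a map $\varphi$ from $\mathbb R^K$ to a Euclidean space a **$(z,R)$-test map** if it is 1-Lipschitz, is constant outside $B(z,2R)$, and has image of diameter at most $2R$. We use two examples.

- The **tent** is $(2R-|y-z|)_+$.
- The **fold** keeps the direction of $y-z$ and replaces its length $t$ by $h(t)=\min\{t,(2R-t)_+\}$. It is the identity on $B(z,R)$. It is 1-Lipschitz by the law of cosines, because $h$ is 1-Lipschitz and $0\le h(t)\le t$.

**Lemma 3.** Suppose that (4) holds on a set $V$ of nodes, and that $s_{ij}\le L$ for all distinct $i,j\in V$, where $L>0$. Let $0<\varepsilon\le1$, $R\ge\sqrt L/\varepsilon$ and $z\in\mathbb R^K$. There is a set $T\subset V$ with $|T|\le(204/\varepsilon)^K$ such that, for every $(z,R)$-test map and all distinct $i,j\in V$,

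$$\tfrac12|\varphi(y_i)-\varphi(y_j)|^2\le2\varepsilon^2R^2-s_{ij}+2R^2\,1\{i\in T\text{ or }j\in T\}. \tag{5}$$

*Proof.* Call $i$ *heavy* if $u_i>\varepsilon^2R^2$, and in that case put $r_i=\sqrt{2u_i}$. Write $t_i=|y_i-z|$. Let $T$ consist of the heavy nodes with $t_i\le r_i+6R$. Distinct heavy nodes satisfy

$$|y_i-y_j|^2\ge r_i^2+r_j^2-2L>\varepsilon^2R^2 .$$

By comparing volumes, at most $(201/\varepsilon)^K$ nodes of $T$ have $t_i\le100R$. For two nodes of $T$ beyond that radius, the same inequality, with $r_i\ge t_i-6R$ and $L\le R^2$, gives

$$2\langle y_i-z,y_j-z\rangle\le12R(t_i+t_j)\le0.24\,t_it_j .$$

Their unit directions are thus at distance at least one, so there are at most $3^K$ such nodes. This bounds $|T|$.

The left side of (5) is at most $2R^2$, and $2\varepsilon^2R^2-s_{ij}\ge0$. This proves (5) when the pair meets $T$. It also proves (5) when both points lie outside $B(z,2R)$, since the left side is then zero. If neither node is heavy, (5) follows from (4) and the Lipschitz property.

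In the remaining case, one node $i$ is heavy with $t_i>r_i+6R$. The other node $j$ lies in $B(z,2R)$ and is not heavy. Then $|y_i-y_j|\ge r_i+4R$, so $s_{ij}\le\varepsilon^2R^2-8R^2$, and (5) holds again. ∎

## Supplement B. Proof of Theorem 1

Take an array (4), normalized so that $Z(s)=1$. We may assume $\Gamma=\mathbb E_Ps\ge0$. The normalization gives $s_{ij}\le L:=2\log(bn)$ for $i\ne j$.

Put $\varepsilon=204\,n^{-1/(8K)}$. If $\varepsilon^2>\gamma/108$, or if $n$ is bounded in terms of $b$, the theorem follows from $\Gamma\le L$ by enlarging $C$. Otherwise every set $T$ from Lemma 3 has $|T|\le n^{1/8}$ and $4\pi(T)\le\varepsilon^4$.

Average (5) over $P$ and use the spectral gap. For $R\ge R_0:=\sqrt L/\varepsilon$, every $(z,R)$-test map satisfies

$$\gamma\operatorname{Var}_\pi\varphi(y)\le\tfrac12\mathbb E_P|\varphi(y_i)-\varphi(y_j)|^2\le3\varepsilon^2R^2. \tag{6}$$

For vector-valued maps, the variance is summed over coordinates.

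**Step 1: most features lie in one ball.** Suppose that $R\ge R_0$ and that $B(z,R)$ has $\pi$-mass at least $1/2$. Applying (6) to the tent shows that the mass outside $B(z,2R)$ is at most $6\varepsilon^2/\gamma$.

Next apply (6) to the $(z,2R)$-fold, and let $z'$ be the mean of the folded features. By Chebyshev's inequality, $B(z',R/2)$ has mass at least

$$1-6\varepsilon^2/\gamma-48\varepsilon^2/\gamma\ge1/2 .$$

Start from $R=2^kR_0$ with $k$ large and halve repeatedly. We obtain a point $z$ such that the mass outside $B(z,2R_0)$ is at most $6\varepsilon^2/\gamma$.

From now on $R=2R_0$, so that $\varepsilon^2R^2=4L$. Let $T$ and the fold $\varphi$ correspond to $(z,R)$.

**Step 2: few nodes carry large self-pair terms.** Partition $B(z,R)$ into cells of diameter at most $2\delta$, where $\delta^2=L/32$. At most $(1+2R/\delta)^K\le n^{1/8}$ cells are needed. Put $a_i=\pi_ie^{u_i}$. In each cell, mark the $\lceil n^{3/8}\rceil$ nodes with the largest $a_i$, or all its nodes if there are fewer.

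If $i$ is unmarked and $j$ is marked in the same cell, then

$$a_i^2\le a_ia_j\le e^{2\delta^2}\pi_i\pi_je^{s_{ij}}=(bn)^{1/8}\pi_i\pi_je^{s_{ij}} .$$

Let $S$ consist of $T$, the marked nodes, and the nodes outside $B(z,R)$. Sum the last display over $i$ and $j$ and use $Z(s)=1$. Since $\varepsilon^2\ge n^{-1/4}$, we get

$$\sum_{i\notin S}a_i^2\le bn^{-1/4},\qquad \pi(S)\le C\varepsilon^2. \tag{7}$$

**Step 3: repair the embedding.** Define $s'$ by (4), with $y_i'=\varphi(y_i)$ and

$$u_i'=\max(u_i,-2L)\quad(i\notin S),\qquad u_i'=-2L\quad(i\in S).$$

Features outside $S$ are unchanged, and $\pi_ie^{u_i'}\le a_i1\{i\notin S\}+\pi_ie^{-2L}$. Hence (7) gives

$$\bar Z(s')\le Z(s)+\sum_{i\notin S}a_i^2+2e^{-2L}\sum_{i\notin S}a_i+e^{-4L}\le1+Cn^{-1/4}.$$

On links avoiding $S$ we have $s'_{ij}\ge s_{ij}$. On the other links, (5) gives

$$s'_{ij}\ge s_{ij}-12L-2R^2\,1\{i\in T\text{ or }j\in T\}.$$

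Therefore

$$\mathbb E_Ps'\ge\Gamma-24L\pi(S)-4R^2\pi(T)\ge\Gamma-CL\varepsilon^2.$$

Applying (3) to $s'$ completes the proof. ∎

## Supplement C. Proof of Theorem 2

Put $\rho_*=2\sqrt{\Delta-1}/\Delta$, so that $J(\rho_*)=\kappa$. The error in Theorem 1 is $o(K)$ when $K=o(\log n)$. Thus (b) follows from (a), Theorem 1 and $G_{K-1}^+\le G_K$.

To prove (a), fix $0<r<\rho_*$. For a node $a$ of the $\Delta$-regular tree, let $h_a$ be the unit vector proportional to

$$c\mapsto(\Delta-1)^{-\operatorname{dist}(a,c)/2}\,1\{\operatorname{dist}(a,c)\le k\}.$$

For adjacent $a,a'$,

$$\langle h_a,h_{a'}\rangle=\frac{2k(\Delta-1)^{-1/2}}{1+k\Delta/(\Delta-1)}\longrightarrow\rho_*\qquad(k\to\infty).$$

Fix $k$ so that this inner product is at least $r$.

The tree covers each component of the graph. For a node $i$ with lift $a$, let $g_i(j)$ be the Euclidean norm of $h_a$ restricted to the lifts of $j$. This does not depend on the choice of $a$. The vector $g_i$ has unit norm and is supported within distance $k$ of $i$. Cauchy–Schwarz on each fibre gives $\langle g_i,g_j\rangle\ge r$ on every link.

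Let $\xi_i=\sum_jg_i(j)\zeta_j$, where the $\zeta_j$ are independent $N(0,I_K)$ vectors. Define the shifted array

$$s_{ij}=KJ(r)+\frac{r\langle\xi_i,\xi_j\rangle-\frac12r^2(|\xi_i|^2+|\xi_j|^2)}{1-r^2}.$$

On links, $\mathbb Es_{ij}\ge KJ(r)$.

The formula is the log density ratio between $r$-correlated and independent standard Gaussian vectors. Hence $\mathbb Ee^{s_{ij}}=1$ when $\operatorname{dist}(i,j)>2k$, because $\xi_i$ and $\xi_j$ are then independent. For every pair,

$$s_{ij}\le KJ(r)+\frac{r}{2(1+r)}\big(|\xi_i|^2+|\xi_j|^2\big),$$

and Cauchy–Schwarz gives $\mathbb Ee^{s_{ij}}\le(1-r)^{-K}$. Consequently,

$$\mathbb EZ(s)\le1+\Delta^{2k+1}(1-r)^{-K}/n=1+o(1).$$

By Jensen's inequality, $\mathbb E\,\Gamma(s)\ge KJ(r)-o(1)$, so some realization attains this value. Let $r\uparrow\rho_*$. ∎

## Supplement D. Proof of Theorem 3

For $M\ge1$, call a node *small* if its cluster has at most $M$ nodes, and *large* otherwise. Let $F_{M,n}$ be the fraction of links with a small endpoint.

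Smallness depends only on a bounded neighbourhood, and all but $o(n)$ such neighbourhoods are trees. Chebyshev's inequality therefore shows that $F_{M,n}$ converges in probability to its value $F_M$ on the tree. Moreover, $F_M\uparrow F$ as $M\to\infty$.

### D.1 Lower bound

We show that, for every labelling,

$$G_{K,D}\ge F_{M,n}\log n-\log(1+4\Delta M^2)\qquad\text{if }K\ge D(D-1)(2\Delta M+2)+2D. \tag{8}$$

Choosing $M$ large then proves (a).

A *block* is a small cluster or a single large node. Number the blocks by distinct positive integers, and let $t_i$ be the number of the block of $i$. Let $\sigma_i$ be the indicator that $i$ is small.

For small $i$, let $N_i$ be the set of numbers of the blocks in other views that are linked to its cluster. Then $|N_i|\le\Delta M$. For a parameter $A>0$, define

$$q_i(t)=\log n-A\prod_{\tau\in N_i}(t-\tau)^2 .$$

For large $i$, put $q_i=0$. Let $c_i\in\mathbb R^{2\Delta M+1}$ be the coefficient vector of $q_i$.

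With a second parameter $A'>0$, build $y_i$ from the following groups of coordinates. All unspecified entries are zero.

- For each ordered pair of distinct views $(d,e)$, use $2\Delta M+2$ coordinates. Nodes $i$ of view $d$ carry $A'(c_i,-\frac12\sigma_i\log n)$. Nodes $j$ of view $e$ carry $(1,t_j,\dots,t_j^{2\Delta M},\sigma_j)/A'$.
- For each view, use one coordinate in which its nodes carry $A'\sigma_it_i$.

Apply Lemma 1 with $v_i^{(d_i)}=\frac12(\sigma_i\log n-|y_i|^2)$ and all other biases zero. In the dimension stated in (8), PMvGE then approximates

$$s_{ij}=\begin{cases}q_i(t_j)+q_j(t_i)-\sigma_i\sigma_j\log n,&d_i\ne d_j,\\[2pt] \frac12(\sigma_i+\sigma_j)\log n-\frac12|y_i-y_j|^2,&d_i=d_j.\end{cases}$$

Within a view, nodes of the same small cluster have equal features, and large nodes are at distance $O(1/A')$. All other pairs in a view are at distance at least $A'$.

Let $A'\to\infty$ and then $A\to\infty$. The limit of $s_{ij}$ is

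- $0$, if both nodes are large;
- $\log n$, if at least one node is small and their blocks are equal or linked;
- $-\infty$, otherwise.

At most $4\Delta M^2n$ ordered pairs are of the second kind, so the limit has $Z\le1+4\Delta M^2$. Every link is of the first or second kind, and $\mathbb E_Ps=F_{M,n}\log n$. This proves (8).

### D.2 Large clusters have no sparse cut

If $D\ge\Delta-1$, then $F=1$ and (b) follows from $\Gamma\le\log n$. Assume from now on that $D<\Delta-1$, and without loss of generality that $\gamma\le1$.

Consider site percolation of density $q$ on the tree. Let $\theta_M(q)$ be the probability that the root is in an open cluster of more than $M$ nodes, and let $\theta(q)=\lim_M\theta_M(q)$. By the standard branching-process formula, $\theta$ is positive and continuous at $p=1/D$.

Let $U_e$ be the set of large nodes of view $e$. As above, $|U_e|/n\to\theta_M(p)\ge\theta(p)$ in probability.

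**Lemma 4.** For every $\beta\in(0,1)$ there are $M$ and $\delta>0$ such that the following holds with probability tending to one. If $A$ is a set of nodes of a view $e$ with $|U_e\cap A|\ge\beta n$ and $|U_e\setminus A|\ge\beta n$, then at least $\delta n$ within-view links leave $A$.

*Proof.* Fix $e$, and choose $p'<p$ with $\theta(p)-\theta(p')<\beta/8$. Generate the nodes of view $e$ as $V_1\cup V_2$, where $V_1$ and $V_2$ are independent site percolations of densities $p'$ and $p''=(p-p')/(1-p')$.

Let $W$ be the union of the components of $V_1$ with more than $M$ nodes. For large $M$, with high probability $|U_e\setminus W|\le\beta n/4$. Partition $W$ into connected *pieces* with between $M$ and $(\Delta+1)M$ nodes. To do so, repeatedly cut a minimal subtree with at least $M$ nodes from a rooted spanning tree of each component, and attach the remainder to an adjacent piece.

We claim that any disjoint sets $X,X'$ of size at least $\beta n/2$ are joined in the whole graph by $cn$ vertex-disjoint paths, where $c=\gamma\beta^2/8$. Otherwise Menger's theorem gives a separator $Q$ with $|Q|<cn$. The set $H$ reachable from $X\setminus Q$ while avoiding $Q$ has $|H|\ge\beta n/4$ and $n-|H|\ge\beta n/2$. By the spectral gap, at least $\gamma\Delta|H|(n-|H|)/n\ge\Delta cn$ links leave $H$. They all end in $Q$, which is a contradiction.

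At least $cn/2$ of these paths have at most $2/c$ nodes. Each of them lies in $V_2$ with probability at least $(p'')^{2/c}$, independently. By Chernoff's bound, at least $c_2n$ of them lie in $V_2$, except with probability $e^{-c_1n}$. The constants $c_1,c_2>0$ do not depend on $M$.

Condition on $V_1$. There are at most $3^{n/M}$ pairs $(X,X')$ of disjoint unions of pieces. For large $M$, the conclusion therefore holds with high probability for all such pairs of size at least $\beta n/2$.

Put $\delta=\min\{c_2,\beta/(4(\Delta+1)M)\}$. Suppose that $A$ is as in the lemma and that fewer than $\delta n$ within-view links leave it. The pieces split by $A$ contain at most $\beta n/4$ nodes in total. Hence the pieces inside $A$ and the pieces disjoint from $A$ form sets $X,X'$ of size at least $\beta n/2$. They are joined by $c_2n\ge\delta n$ disjoint paths within view $e$. Each path contains a link leaving $A$, a contradiction. ∎

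### D.3 Upper bound

Fix $K$ and $0<\beta\le\theta(p)/(2\cdot9^K)$. Take $M$ and $\delta$ from Lemma 4, and fix $0<\varepsilon<\min\{1,\delta/(2\Delta)\}$. Work on the event where Lemma 4 holds and $|U_e|\ge\frac34\theta(p)n$ for all $e$.

Let $s$ be any PMvGE array with $Z(s)=1$ and $\Gamma\ge0$. Then $s_{ij}\le L:=2\log n$. Within each view, $s$ has the form (4). Put $R_0=\sqrt L/\varepsilon$, and recall that $m=\Delta n/2$.

**Step 1: most large nodes of a view lie in one ball.** Let $R\ge R_0$ and let $\psi$ be the $(z,R)$-tent. Sum (5) over the links within view $e$. The terms $2\varepsilon^2R^2-s_{ij}$ are nonnegative, and their sum over all links is at most $2\varepsilon^2R^2m$. Also $|T|=O(1)$, uniformly in $z$ and $R$. For large $n$, Cauchy–Schwarz therefore gives

$$\sum_{\text{links within }e}|\psi(y_i)-\psi(y_j)|\le3\varepsilon Rm .$$

Averaging over levels $h\in(0,R)$, some set $\{i:d_i=e,\ \psi(y_i)>h\}$ is left by at most $3\varepsilon m<\delta n$ within-view links. This set contains the nodes of view $e$ in $B(z,R)$ and none outside $B(z,2R)$. Lemma 4 now gives the following implication:

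> If $B(z,R)$ contains at least $\beta n$ nodes of $U_e$, then fewer than $\beta n$ nodes of $U_e$ lie outside $B(z,2R)$.

In that case $B(z,2R)$ contains at least $\theta(p)n/2$ nodes of $U_e$. It is covered by $9^K$ balls of radius $R/2$, and one of them contains at least $\beta n$ of these nodes.

Start from $R=2^kR_0$ with $k$ large and halve repeatedly. All but $\beta n$ nodes of $U_e$ then lie in one ball of radius $2R_0$. Partition this ball into $(\log n)^{O(1)}$ cells of diameter at most one.

**Step 2: links between these balls gain little.** Call a link *confined* if each endpoint is large and lies in the ball of its view. The fraction of unconfined links is at most $F_{M,n}+2D\beta$.

Split the confined links into $2\Delta-1$ matchings and orient each link. Classify them by their matching and by the views and cells of their two endpoints. There are $N=(\log n)^{O(1)}$ classes.

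Consider a class $(i_1,j_1),\dots,(i_k,j_k)$. Its $2k$ nodes are distinct. Let $\bar y$ and $\bar y'$ be the mean features of its tails and heads. The offsets cancel, so

$$\frac1k\sum_as_{i_aj_a}-\frac1{k^2}\sum_{a,a'}s_{i_aj_{a'}}=\frac1k\sum_a\langle y_{i_a}-\bar y,\;y_{j_a}-\bar y'\rangle\le1 .$$

By Jensen's inequality and $Z(s)=1$, the second average is at most $\log(n^2/k^2)$. The class thus contributes at most $k(1+2\log(n/k))$ to the sum of $s$ over links. By concavity, all classes together contribute $O(m\log N)=O(m\log\log n)$.

If there are $k_0$ unconfined links, Jensen's inequality bounds their contribution by $k_0\log(n^2/k_0)\le k_0\log n+n$. Dividing by $m$ gives, uniformly in $s$,

$$\Gamma\le(F_{M,n}+2D\beta)\log n+O(\log\log n).$$

Since $F_{M,n}\to F_M\le F$ in probability and $\beta$ is arbitrarily small, (b) follows. ∎
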